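# Removing the factor of two from cross-conformal prediction without algorithmic stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-conformal prediction and CV+ guarantee coverage of about $1-2\alpha$ when run at level $\alpha$, although they usually attain $1-\alpha$. The known explanations require a stable learner. We show that a shape constraint can replace stability. Suppose that the residuals of the $K$ fitted models at a test point are jointly log-concave or, more generally, $(-1)$-concave. This holds for every learner with affine output when the data are log-concave or multivariate Student. Then a small variant of cross-conformal prediction, which keeps the distribution-free guarantee, has coverage at least $\sqrt{1-2\alpha}=1-\alpha-O(\alpha^2)$, up to a sampling error that vanishes as the folds grow. No symmetry, correct model or bound on the dimension is needed. The proof rests on a new inequality: for any such vector, the $(1-\alpha)$-quantile of the sum is at most the sum of the $(1-\alpha+\alpha^2)$-quantiles. A correction of order $\alpha^2$ is unavoidable. We also obtain guarantees for the unmodified methods, and for nonlinear learners under unimodal noise.

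## 1 Introduction

Cross-conformal prediction (Vovk, 2015) uses every observation for both fitting and calibration, at the cost of $K$ model fits. Each fold supplies a p-value for a candidate response, and these p-values are averaged. An average of dependent p-values is valid only after multiplication by two. The coverage guarantee is therefore $1-2\alpha$, and essentially the same bound holds for the CV+ interval of Barber et al. (2021).

Gasparin and Ramdas (2025) use exchangeability and randomization to shrink the prediction set under this guarantee. Their experiments also show how far the guarantee is from ordinary behavior. The original method covers at about the nominal level or above, even for least squares at the interpolation threshold, where the fitted models disagree wildly. Accordingly, they recommend level $\alpha/2$ when coverage $1-\alpha$ must be guaranteed, and level $\alpha$ for "typical" data and algorithms. This leaves open which problems are typical. Stability, the usual answer, fails in their example.

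In this work we give an answer that allows arbitrary instability. If the test residuals of the $K$ models are jointly log-concave, the price of merging their p-values falls from a factor of $2$ to a factor of $1/(1-\alpha)$. This holds for every $K$ and every $\alpha<1/2$. The reason is geometric. If a hyperplane splits a log-concave law into masses $\phi$ and $1-\phi$, then every halfspace through the centroid of that slice has mass at least $\phi(1-\phi)$.

Section 2 gives the setup and related work, and Section 3 recalls the existing methods. The new results are in Section 4. Section 5 contains examples and lower bounds. The proofs are in Appendix A.

## 2 Problem setup and related work

Let $(X_i,Y_i)$, $i\in[n+1]$, be iid with real responses. The first $n=mK$ points are divided, independently of the data, into folds $I_1,\dots,I_K$ of size $m$. The predictor $\hat\mu_k$ is fitted without $I_k$. The learner may be randomized and may differ between folds. We write $\mathcal D$ for the training data together with all random seeds. Define
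$$S_i=Y_i-\hat\mu_k(X_i)\quad(i\in I_k),\qquad R_k=Y_{n+1}-\hat\mu_k(X_{n+1}),\qquad R=(R_1,\dots,R_K).$$
Let $F_k$ be the distribution function of $R_k$ given $\mathcal D$, assumed continuous. We study the training-conditional coverage
$$\operatorname{cov}(\hat C)=\mathbb P\big(Y_{n+1}\in\hat C(X_{n+1})\mid\mathcal D\big).$$
For $\delta\in(0,1)$, put $\varepsilon=\sqrt{\log(2K/\delta)/(2m)}$.

A law $\nu$ on $\mathbb R^d$, or a random vector with that law, is **$(-1)$-concave** if
$$\frac1{\nu((1-s)A+sB)}\le\frac{1-s}{\nu(A)}+\frac s{\nu(B)}\tag{1}$$
for all nonempty compact $A,B$ and all $s\in(0,1)$, with $1/0=\infty$. We use the following facts from Borell (1975).

- The class contains all log-concave laws and all multivariate Student laws with at least one degree of freedom.
- It is closed under affine maps.
- If the support has dimension $d\ge1$, the law has a density $p$ on its affine hull with $p^{-1/(d+1)}$ convex.

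In particular, **if $(X,Y)$ is $(-1)$-concave and the fitted predictors are affine, then $R$ is $(-1)$-concave given $\mathcal D$**. It does not matter how the coefficients were computed.

### 2.1 Related work

Coverage near $1-\alpha$ is known under algorithmic stability (Barber et al., 2021; Steinberger and Leeb, 2023; Liang and Barber, 2025). Without stability, Bian and Barber (2023) bound the training-conditional miscoverage of CV+ by $2\alpha+O(\varepsilon)$. Gasparin (2026) obtains marginal coverage $1-\alpha$ for the jackknife+ by drawing the level at random from roughly $(0,2\alpha)$. Our thresholds are deterministic.

The factor of two is sharp for arbitrarily dependent p-values (Rüschendorf, 1982; Vovk and Wang, 2020). Better calibrations of generalized means are known asymptotically for equicorrelated Gaussian statistics (Tian et al., 2023) and under regular variation (Chakraborty et al., 2025). Our merging rule applies the harmonic mean to the numbers $1-p_k$. Its geometric analogue is Pearson's rule (Owen, 2009), and its validity under independence follows from Chen et al. (2024). Averages of probabilities and of quantiles are compared in forecasting by Lichtendahl et al. (2013).

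The closest geometric results assume symmetry. Upper quantiles are exactly subadditive for centrally symmetric log-concave laws, by the floating body theorem of Meyer and Reisner (1991) and its extension by Bobkov (2010). Without symmetry this is false, and we know of no earlier substitute whose relative loss in the level vanishes with $\alpha$ uniformly in the dimension. Our key lemma is in the spirit of Grünbaum's (1960) centroid inequality. Its proof uses the convex bodies associated with a measure by Ball (1988) and Bobkov (2010).

## 3 Cross-conformal prediction and CV+

With absolute residuals as scores, the modified cross-conformal set is
$$\hat C^{\text{mod-cross}}_\alpha=\Big\{y:\frac1K\sum_{k=1}^KP_k(y)>\alpha\Big\},\qquad P_k(y)=\frac{1+\#\{i\in I_k:|S_i|\ge|y-\hat\mu_k(X_{n+1})|\}}{m+1}.$$
Each $P_k(Y_{n+1})$ is a p-value. Any p-values satisfy
$$\mathbb P\Big(\frac1K\sum_kP_k\le\beta\Big)\le2\beta,\tag{2}$$
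so the marginal coverage is at least $1-2\alpha$.

The upper endpoint of $\hat C^{\text{CV+}}_\alpha$ is the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of the $n$ numbers $\hat\mu_k(X_{n+1})+|S_i|$, for $i\in I_k$ and $k\in[K]$. The lower endpoint is defined by reflection.

A shape constraint on each p-value separately cannot improve (2), since the uniform law is already log-concave. The improvement has to come from the joint law.

## 4 New guarantees for cross-conformal prediction

### 4.1 Merging p-values under concavity

Define
$$M(p_1,\dots,p_K)=1-\Big(\frac1K\sum_{k=1}^K\frac1{1-p_k}\Big)^{-1}.$$
This is the average of the $p_k$ with weights proportional to $1/(1-p_k)$. It is at least their ordinary average, and the two agree to first order when the $p_k$ are small. For $0<\beta<1/4$, let
$$\psi(\beta)=\frac{1-\sqrt{1-4\beta}}2=\beta+\beta^2+O(\beta^3),$$
the smaller root of $\psi(1-\psi)=\beta$.

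**Theorem 4.1.** *Let $R$ be any $(-1)$-concave vector in $\mathbb R^K$ with continuous marginal distribution functions $F_k$, and let $\Pi_k=1-F_k(R_k)$. Then $\mathbb P(M(\Pi)\le\beta)\le\psi(\beta)$ for $0<\beta<1/4$. Equivalently,*
$$\mathbb P\big(M(\Pi)\le\alpha(1-\alpha)\big)\le\alpha\qquad\text{for all }0<\alpha<1/2.$$

The threshold $\alpha(1-\alpha)$ replaces the threshold $\alpha/2$ required by (2). The theorem follows from a statement about sums.

**Proposition 4.2.** *Let $R$ be $(-1)$-concave, and suppose that $\mathbb P(R_k\ge t_k)\le\beta$ for all $k$, where $0<\beta<1/4$. For any $\lambda_1,\dots,\lambda_K\ge0$, not all zero,*
$$\mathbb P\Big(\sum_k\lambda_k(R_k-t_k)\ge0\Big)\le\psi(\beta).$$

In terms of quantiles, $q_{1-\alpha}(\sum_kR_k)\le\sum_kq_{1-\alpha+\alpha^2}(R_k)$ for $\alpha<1/2$. Thus value-at-risk is nearly subadditive for every log-concave vector of risks, however skewed or high-dimensional. The proposition reduces to a two-dimensional lemma.

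**Lemma 4.3.** *Let $(U,V)$ be $(-1)$-concave, with $U$ nonconstant. For almost every $u$ under the law of $U$, the conditional law of $V$ given $U=u$ has a finite mean $z(u)$, and*
$$\mathbb P\big(V\ge z(u)\big)\ge\mathbb P(U\le u)\,\mathbb P(U\ge u).$$

### 4.2 Harmonic cross-conformal prediction

Since the residuals may be skewed, we calibrate the two tails separately. Let
$$P_k^\pm(y)=\frac{1+\#\{i\in I_k:\pm S_i\ge\pm(y-\hat\mu_k(X_{n+1}))\}}{m+1},$$
and define
$$\hat C^{\text{h-cross}}_\alpha=\big\{y:M(P^+(y))>\alpha/2\ \text{ and }\ M(P^-(y))>\alpha/2\big\}.$$
This set is an interval, and it uses the same $K$ fits as before.

**Theorem 4.4.** *The marginal coverage of $\hat C^{\text{h-cross}}_\alpha$ is at least $1-2\alpha$ for every distribution and learner. Suppose in addition that $R$ is $(-1)$-concave given $\mathcal D$, and that $\alpha'=\alpha+(2+K\alpha)\varepsilon<1/2$. Then, with probability at least $1-\delta$,*
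$$\operatorname{cov}\big(\hat C^{\text{h-cross}}_\alpha\big)\ge\sqrt{1-2\alpha'}.$$

For large folds and $\alpha=0.1$, the guarantee rises from $0.8$ to $0.894$. Coverage $1-\alpha$ is obtained by running the method at level $\alpha-\alpha^2/2$, instead of $\alpha/2$.

### 4.3 The unmodified methods

The ordinary average is harder to analyze, because its rejection region need not be convex. Its worst-case factor nevertheless tends to one, uniformly in the number of p-values.

**Theorem 4.5.** *Consider either of the following classes, in which $K$ is arbitrary and the coordinates of $R$ are nonconstant.*

1. *$R$ is $(-1)$-concave and $\Pi_k=1-F_k(R_k)$.*
2. *$R$ is log-concave with mean zero and $\Pi_k=1-H_k(|R_k|)$, where $H_k(r)=\mathbb P(|R_k|\le r)$.*

*Let $c(\beta)$ be the supremum of $\beta^{-1}\mathbb P(K^{-1}\sum_k\Pi_k\le\beta)$ over the class. Then $c(\beta)\to1$ as $\beta\downarrow0$.*

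Under arbitrary dependence, the same supremum equals two for all $\beta\le1/2$.

**Theorem 4.6.** *Let $\alpha+\varepsilon<1/2$. Each of the following conclusions holds with probability at least $1-\delta$.*

1. *If $R$ is log-concave with mean zero given $\mathcal D$, then, with $c$ as in case 2 above,*
$$\operatorname{cov}\big(\hat C^{\text{mod-cross}}_\alpha\big)\ge1-c(\alpha+\varepsilon)\cdot(\alpha+\varepsilon).$$
2. *If $K\alpha\le1$, and $R$ is $(-1)$-concave and symmetric about zero given $\mathcal D$, then*
$$\operatorname{cov}\big(\hat C^{\text{CV+}}_\alpha\big)\ge\sqrt{1-2\alpha-2\varepsilon}.$$

**Remark 4.7.** The condition $K\alpha\le1$ includes five or ten folds at $\alpha=0.1$. For symmetric log-concave laws, the exact subadditivity recalled in Section 2.1 can replace Proposition 4.2 in the proof of part 2. The bound then becomes $1-\alpha-\varepsilon$.

### 4.4 Nonlinear learners

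For a nonlinear learner, the residual vector need not be jointly concave. Joint concavity can then be replaced by unimodal noise and a condition on the marginals.

**Theorem 4.8.** *Suppose that $Y$ given $X$ is unimodal with mode $\theta(X)$, and that $1/F_k$ and $1/(1-F_k)$ are convex for each $k$. With $\alpha'<1/2$ as in Theorem 4.4, let*
$$\eta=\sum_{k=1}^K\mathbb P\Big(F_k\big(\theta(X_{n+1})-\hat\mu_k(X_{n+1})\big)\notin\big[\tfrac{\alpha'}2,1-\tfrac{\alpha'}2\big]\ \Big|\ \mathcal D\Big).$$
*Then, with probability at least $1-\delta$,*
$$\operatorname{cov}\big(\hat C^{\text{h-cross}}_\alpha\big)\ge1-\alpha'-\sqrt{2\alpha'\eta}.$$
*If the $F_k$ coincide, $\eta$ may be replaced by $\eta/K$.*

Here $\eta$ measures how often the ideal single-fold intervals miss the conditional mode. If they never do, merging costs nothing.

## 5 Examples and lower bounds

**Linear learners.** Take a centered Gaussian design, Gaussian noise and minimum-norm least squares, as in the simulation of Gasparin and Ramdas (2025). The shape assumptions of Theorems 4.4 and 4.6 hold in every dimension, including at the interpolation threshold. The same is true for the lasso and for best subset selection. Theorem 4.4 also allows intercepts, skewed log-concave data and jointly Student data.

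**Arbitrary design and learner.** Let $Y=\theta(X)+\sigma N$, with $N$ standard normal and independent of $X$. Suppose only that $\sup_x|\hat\mu_k(x)-\theta(x)|\le0.8\sigma$. Write $B=\theta(X)-\hat\mu_k(X)$. The log-density of $R_k$ has second derivative $\sigma^{-4}\operatorname{Var}(B\mid R_k)-\sigma^{-2}\le0$, so the marginal condition of Theorem 4.8 holds. Also $F_k(B)\in[\Phi(-1.6),\Phi(1.6)]$, so $\eta=0$ when $\alpha'\le0.109$. The coverage bound is then $1-\alpha'$, although the fitted models may differ by $1.6\sigma$ everywhere.

**Sharpness.** The second-order corrections cannot be dropped.

**Proposition 5.1.**

1. *For every $s\in(0,1)$ there are exchangeable log-concave vectors and a number $t$ such that $\mathbb P(R_k\ge t)=se^{-s}$ and $\mathbb P(K^{-1}\sum_kR_k\ge t)\to1-e^{-s}$ as $K\to\infty$.*
2. *There is $c_0>0$ such that, for all small $\beta$, some exchangeable log-concave pair has $\mathbb P(M(\Pi)\le\beta)\ge\beta+c_0\beta^2$.*

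By part 1, the best possible bound in Proposition 4.2 lies between $\beta+\beta^2/2$ and $\beta+\beta^2$, up to $O(\beta^3)$. Part 2 applies also to the ordinary average, which is at most $M$.

## 6 Discussion

We have shown that near-nominal coverage of cross-conformal methods does not require stability. The table lists the guarantees at level $\alpha$ in the limit of large folds.

| Method | Assumption | Coverage at least |
|---|---|---|
| mod-cross, CV+, h-cross | none | $1-2\alpha$ |
| h-cross | $(-1)$-concave residuals | $\sqrt{1-2\alpha}$ |
| CV+ with $K\alpha\le1$ | symmetric $(-1)$-concave residuals | $\sqrt{1-2\alpha}$ |
| mod-cross | centered log-concave residuals | $1-\alpha-o(\alpha)$ |
| h-cross | those of Theorem 4.8 | $1-\alpha-\sqrt{2\alpha\eta}$ |

The improved guarantees are not distribution-free. They also need large folds, so they say nothing about the jackknife+ or about folds of a few dozen points. Theorem 4.5 is qualitative: its proof gives no useful constant at conventional levels. Finally, we have not determined the exact coefficient of $\beta^2$ in Proposition 4.2.

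## References

Ball, K. (1988). Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.*, 88:69–84.

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.*, 49:486–507.

Bian, M. and Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electron. J. Stat.*, 17:2044–2066.

Bobkov, S. G. (2010). Convex bodies and norms associated to convex measures. *Probab. Theory Related Fields*, 147:303–332.

Borell, C. (1975). Convex set functions in $d$-space. *Period. Math. Hungar.*, 6:111–136.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22:366–389.

Chakraborty, P., Guo, F. R., Shedden, K., and Stoev, S. (2025). On the universal calibration of heavy-tailed combination tests. arXiv:2509.12066.

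Chen, Y., Wang, R., Wang, Y., and Zhu, W. (2024). Sub-uniformity of harmonic mean p-values. arXiv preprint.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley.

Fradelizi, M. (1997). Sections of convex bodies through their centroid. *Arch. Math.*, 69:515–522.

Gasparin, M. (2026). Jackknife+: new insights, extensions and merging. arXiv:2612.13491.

Gasparin, M. and Ramdas, A. (2025). Improving the statistical efficiency of cross-conformal prediction. *ICML*. arXiv:2503.01495.

Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10:1257–1261.

Liang, R. and Barber, R. F. (2025). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. *Ann. Statist.*, 53.

Lichtendahl, K. C., Grushka-Cockayne, Y., and Winkler, R. L. (2013). Is it better to average probabilities or quantiles? *Management Sci.*, 59:1594–1611.

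Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 4:359–412.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18:1269–1283.

Meyer, M. and Reisner, S. (1991). A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geom. Dedicata*, 37:327–337.

Owen, A. B. (2009). Karl Pearson's meta-analysis revisited. *Ann. Statist.*, 37:3867–3892.

Ramdas, A. and Manole, T. (2025). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. *Statist. Sci.*

Rüschendorf, L. (1982). Random variables with maximum sums. *Adv. Appl. Probab.*, 14:623–632.

Steinberger, L. and Leeb, H. (2023). Conditional predictive inference for stable algorithms. *Ann. Statist.*, 51:290–311.

Tian, J., Chen, X., Katsevich, E., Goeman, J., and Ramdas, A. (2023). Large-scale simultaneous inference under dependence. *Scand. J. Stat.*, 50. arXiv:2102.11253.

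Vovk, V. (2015). Cross-conformal predictors. *Ann. Math. Artif. Intell.*, 74:9–28.

Vovk, V. and Wang, R. (2020). Combining p-values via averaging. *Biometrika*, 107:791–808.

## A Proofs of the results

### Proof of Lemma 4.3

If $(U,V)$ is supported on a line, then $V$ is an affine function of $U$, and $\mathbb P(V\ge z(u))\ge\min\{\mathbb P(U\le u),\mathbb P(U\ge u)\}$. Otherwise $(V,U)$ has a density $p=W^{-3}$ with $W$ convex. Fix $u$ in the interior of the support of $U$. The line $\{U=u\}$ meets the interior of the support of $p$. For now, take any such point as the origin.

*Step 1: reduction to a planar convex body.* For $w\in\mathbb R^2$, set
$$N(w)=\Big(2\int_0^\infty s\,p(sw)\,ds\Big)^{-1/2}=\Big(2\int_0^\infty\{rW(w/r)\}^{-3}\,dr\Big)^{-1/2},$$
where $r=1/s$. The perspective $rW(w/r)$ is jointly convex in $(r,w)$. By the inequality of Borell (1975) and Brascamp and Lieb (1976), if $g(r,w)^{-1/3}$ is jointly convex and $r$ is scalar, then $(\int g\,dr)^{-1/2}$ is convex in $w$. Hence $N$ is convex. It is also finite and positively homogeneous.

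Let $C=\{N\le1\}$. By polar coordinates, the area of $C$ inside any cone with apex at the origin equals the probability of that cone. So $C$ is convex, has area one and has the origin in its interior. It is therefore bounded, and $N(w)>0$ for $w\ne0$. In particular, the conditional mean $z(u)$ is finite.

The point $(z(u),u)$ is also interior to the support, and we repeat the construction with this origin. Use the coordinates $x=V-z(u)$ and $y=U-u$. Since $\int xp(x,0)\,dx=0$, we have $N(1,0)=N(-1,0)$. That is, the origin bisects the horizontal chord of $C$.

*Step 2: an area inequality.* After an area-preserving rescaling of the axes, the horizontal chord has endpoints $(\pm1,0)$. Let the vertical chord have endpoints $(0,\tau_+)$ and $(0,-\tau_-)$. Write $a_\pm$ for the area of $C\cap\{x\le0,\pm y\ge0\}$ and $b_\pm$ for that of $C\cap\{x\ge0,\pm y\ge0\}$. The latter set contains the triangle $T_\pm$ with vertices $(0,0)$, $(1,0)$ and $(0,\pm\tau_\pm)$. Hence $b_\pm\ge\tau_\pm/2$.

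A supporting line at $(-1,0)$ gives $\vartheta\in\mathbb R$ such that $x\ge-1+\vartheta y$ on $C$. If $(x,y)\in C$ with $x\le0\le y$, the segment joining it to $(1,0)$ crosses the vertical axis at height $y/(1-x)\le\tau_+$. Hence both $T_+$ and the upper left part of $C$ lie in
$$\{y\ge0,\ -1+\vartheta y\le x\le1-y/\tau_+\}.$$
This region has area $2/(1/\tau_++\vartheta)$ when the denominator is positive. The same argument applies below the axis. Therefore
$$\frac1{a_\pm+\tau_\pm/2}\ge\frac12\Big(\frac1{\tau_\pm}\pm\vartheta\Big),$$
which is trivially true when the right side is not positive. Adding the two inequalities gives
$$\frac1{a_++\tau_+/2}+\frac1{a_-+\tau_-/2}\ge\frac1{2\tau_+}+\frac1{2\tau_-}\ge\frac2{\tau_++\tau_-}.$$

Let $h(v,w)=vw/(v+w)$. The last display says that $h(a_++\tau_+/2,\,a_-+\tau_-/2)\le(\tau_++\tau_-)/2$. Both partial derivatives of $h$ are at most one, so increasing $\tau_\pm/2$ to $b_\pm$ yields
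$$h(a_++b_+,\,a_-+b_-)\le b_++b_-.$$
The left side is $\mathbb P(U\ge u)\mathbb P(U\le u)$, and the right side is $\mathbb P(V\ge z(u))$. ∎

### Proof of Proposition 4.2

The claim is trivial if $R$ is constant. Let $L=\sum_k\lambda_k(R_k-t_k)$, and suppose that $\mathbb P(L\ge0)>\psi(\beta)$. Put $U=L$ if $L$ is nonconstant. Otherwise let $U$ be any nonconstant coordinate of $R$.

The law of $U$ is continuous, so it gives positive probability to the set of $u$ with
$$\psi(\beta)<\mathbb P(U\ge u)<\min\{1/2,\ \mathbb P(L\ge0)\}.$$
For almost every such $u$, we have $L\ge0$ almost surely given $U=u$. Indeed, in the first case $u>0$, and in the second $L$ is a nonnegative constant.

Choose such a $u$ at which Lemma 4.3 holds for all pairs $(U,R_k)$. The conditional means $z_k$ satisfy $\sum_k\lambda_k(z_k-t_k)\ge0$, so $z_k\ge t_k$ for some $k$. With $\phi=\mathbb P(U\ge u)$,
$$\beta\ge\mathbb P(R_k\ge z_k)\ge\phi(1-\phi)>\psi(\beta)\{1-\psi(\beta)\}=\beta,$$
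a contradiction. ∎

### Proof of Theorem 4.1

Applying (1) to intervals increasing to half-lines shows that $1/F_k$ is convex. Choose $t_k$ with $F_k(t_k)=1-\beta$, and let $-\lambda_k$ be a subgradient of $1/F_k$ at $t_k$. Then
$$\frac1{F_k(r)}\ge\frac1{1-\beta}-\lambda_k(r-t_k)\qquad\text{for all }r.\tag{3}$$
Letting $r\to\infty$ shows that $\lambda_k>0$. The event $M(\Pi)\le\beta$ says that $\sum_k1/F_k(R_k)\le K/(1-\beta)$. By (3), it implies $\sum_k\lambda_k(R_k-t_k)\ge0$. Now apply Proposition 4.2. ∎

### Proof of Theorem 4.4

Each $P_k^\pm(Y_{n+1})$ is a p-value, and $M$ is at least the average. Applying (2) to both tails gives the first claim.

Given $\hat\mu_k$, the residuals in fold $k$ are iid with distribution function $F_k$. By Massart (1990), their empirical distribution function is uniformly within $\varepsilon$ of $F_k$, except with probability at most $2e^{-2m\varepsilon^2}=\delta/K$. Work on the event that this holds for all $k$.

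Put $\beta=\alpha/2$ and $v_k=1-P_k^+(Y_{n+1})$, so that $F_k(R_k)\ge v_k-\varepsilon$. Suppose that $M(P^+(Y_{n+1}))\le\beta$, that is, $\sum_k1/v_k\le K/(1-\beta)$. Every term is at least one, so $1/v_k\le(1+K\beta)/(1-\beta)$. Hence
$$F_k(R_k)\ge v_k\Big(1-\varepsilon\,\frac{1+K\beta}{1-\beta}\Big).$$
Taking harmonic means gives
$$M(P^+(Y_{n+1}))\le\alpha/2\quad\Longrightarrow\quad M(\Pi)\le\alpha'/2.\tag{4}$$
By Theorem 4.1, the last event has conditional probability at most $\psi(\alpha'/2)$. The lower tail is handled by replacing $R$ with $-R$. Finally, $1-2\psi(\alpha'/2)=\sqrt{1-2\alpha'}$. ∎

### Proof of Theorem 4.5

Taking $K=1$ shows that $c(\beta)\ge1$.

*Step 1: a fixed number of p-values.* We show that for each fixed $j$, uniformly over the vectors of length $j$ in either class,
$$\mathbb P\Big(\frac1j\sum_{k\le j}\Pi_k\le b\Big)\le(1+o(1))\,b\qquad(b\downarrow0).\tag{5}$$
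On this event every $\Pi_k\le jb$, so $M(\Pi)\le j^{-1}\sum_k\Pi_k/(1-\Pi_k)\le\gamma$, where $\gamma=b/(1-jb)$. In case 1, Theorem 4.1 now gives (5).

In case 2, rescale the coordinates so that $H_k(1)=1-\gamma$. By (1), $1/H_k$ is convex. As in (3), $M(\Pi)\le\gamma$ implies $Q:=\sum_k\lambda_k|R_k|\ge1$ for some fixed positive weights summing to one. Define
$$\Gamma(x)=\sum_k\lambda_k(|x_k|-1)_+-\Big(\sum_k\lambda_k|x_k|-1\Big)_+\ge0,$$
$$D(s)=s\,\mathbb E\,\Gamma(R/s)=\sum_k\lambda_k\mathbb E(|R_k|-s)_+-\mathbb E(Q-s)_+.$$

Let $p$ be the density of $R$ on the subspace it spans, of dimension $d\le j$. A log-concave density with mean zero satisfies $p(0)\ge e^{-d}\sup p$ (Fradelizi, 1997). Hence $p(sx)\ge p(x)^sp(0)^{1-s}\ge e^{-d(1-s)}p(x)$ for $0<s<1$. A change of variables gives
$$D(s)\ge s^{d+1}e^{-d(1-s)}D(1).$$
Subtract $D(1)$, divide by $1-s$ and let $s\uparrow1$. This yields $\gamma-\mathbb P(Q\ge1)\ge-(2d+1)D(1)$.

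For a log-concave variable and $t\ge1$, we have $\mathbb P(|R_k|>t)\le\mathbb P(|R_k|>1)^{(t+1)/2}$ (Lovász and Simonovits, 1993). Integrating gives $D(1)\le2\gamma/\log(1/\gamma)$. Therefore
$$\mathbb P(Q\ge1)\le\gamma\Big(1+\frac{4j+2}{\log(1/\gamma)}\Big),$$
which proves (5).

*Step 2: uniformity in $K$.* Draw $k_1,k_2,\dots$ uniformly from $[K]$, independently of each other and of $R$. Let $A_j=j^{-1}\sum_{i\le j}\Pi_{k_i}$. Fix $\zeta>0$, put $b=(1+\zeta)\beta$, and let $E=\{K^{-1}\sum_k\Pi_k\le\beta\}$.

Given $R$, the $A_j$ are running means of nonnegative iid variables. On $E$, the exchangeable Markov inequality (Ramdas and Manole, 2025) gives $\mathbb P(\sup_jA_j>b\mid R)\le\beta/b$. The Sparre Andersen–Spitzer identity (Feller, 1971, XII.7) states that
$$\mathbb P\big(\sup_jA_j\le b\mid R\big)=\exp\Big(-\sum_{j\ge1}\frac{\mathbb P(A_j>b\mid R)}j\Big).$$
So on $E$ the series is at most $\log(1+1/\zeta)$. With $h_J=\sum_{j\le J}1/j$, it follows that
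$$\{h_J-\log(1+1/\zeta)\}\,\mathbb P(E)\le\sum_{j\le J}\frac{\mathbb P(A_j\le b)}j.$$

Given the indices, $(R_{k_1},\dots,R_{k_j})$ belongs to the same class as $R$. By (5), for fixed $J$ the right side is at most $(1+o(1))h_Jb$, uniformly in $K$ and in the law of $R$. For large $J$ we obtain
$$\limsup_{\beta\downarrow0}c(\beta)\le\frac{(1+\zeta)h_J}{h_J-\log(1+1/\zeta)}.$$
Let $J\to\infty$ and then $\zeta\downarrow0$. ∎

### Proof of Theorem 4.6

Apply Massart's inequality to the absolute residuals. With probability at least $1-\delta$,
$$m^{-1}\#\{i\in I_k:|S_i|\ge r\}\ge1-H_k(r)-\varepsilon\qquad\text{for all }k\text{ and }r,$$
where $H_k$ is computed given $\mathcal D$. On this event $P_k(Y_{n+1})\ge1-H_k(|R_k|)-\varepsilon$, which proves part 1.

For part 2, suppose that $Y_{n+1}$ exceeds the upper endpoint. Then
$$\sum_k\#\{i\in I_k:|S_i|\ge R_k\}\le n-\lceil(1-\alpha)(n+1)\rceil<\alpha n\le m.$$
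A fold with $R_k\le0$ would alone contribute $m$, so every $R_k$ is positive. By symmetry, $K^{-1}\sum_k\{1-F_k(R_k)\}\le\beta$, where $\beta=(\alpha+\varepsilon)/2$.

The density of $R_k$ is symmetric and unimodal, so $1-F_k$ is convex on $[0,\infty)$. Take a supporting line at the point $t_k>0$ where $1-F_k(t_k)=\beta$, and call its slope $-\lambda_k<0$. As in (3), we obtain $\sum_k\lambda_k(R_k-t_k)\ge0$. By Proposition 4.2, this has conditional probability at most $\psi(\beta)$. The lower endpoint is treated in the same way. ∎

### Proof of Theorem 4.8

Condition on $\mathcal D$ and write $(X,Y)$ for the test point. Put $\beta=\alpha'/2$. Take $t_k$ and $\lambda_k$ as in (3), and let $\Lambda=\sum_k\lambda_k$. Define
$$\ell_k(y)=\frac1{\lambda_k}\Big(\frac1{1-\beta}-\frac1{F_k(y-\hat\mu_k(X))}\Big).$$
This function is concave and nondecreasing. Its slope is at least one where it is negative, and at most one where it is positive. By (4), it suffices to bound the probability of $E=\{\sum_k\lambda_k\ell_k(Y)\ge0\}$.

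For $h>0$, let $g(x)=\min\{1,(1+x/h)_+\}$. With $\theta=\theta(X)$, we claim that
$$\mathbb P(E\mid X)\le\sum_k\frac{\lambda_k}\Lambda\Big(\mathbb E[g(\ell_k(Y))\mid X]+\frac{\ell_k(\theta)_+}h\Big).\tag{6}$$
By Khintchine's theorem (Feller, 1971, V.9), a unimodal law is a mixture of uniform laws on segments with one endpoint at the mode. So we may assume that $Y$ is uniform between $\theta$ and $\theta+v$.

If $v\le0$, then $g(\ell_k(Y))+\ell_k(\theta)_+/h\ge(1+\ell_k(Y)/h)_+$. The weighted average of the right side is at least one on $E$, which proves (6).

If $v>0$, we may assume that $E$ is $\{Y\in[y^*,\theta+v]\}$ for some $y^*\ge\theta$, and that this interval has length $L>0$. Put $a_k=\ell_k(y^*)$ and $\rho=\min\{1,L/h\}$. Since $\sum_k\lambda_ka_k\ge0$, it suffices to show that
$$\int_\theta^{\theta+v}g(\ell_k(y))\,dy+\frac vh\,\ell_k(\theta)_+\ge L+\rho a_k.\tag{7}$$

- Suppose that $a_k<0$. On $[y^*,\theta+v]$, the function $1-g(\ell_k)$ is at most $\min\{1,|a_k|/h\}$, and it vanishes beyond $y^*+|a_k|$. Its integral is therefore at most $\rho|a_k|$, which gives (7).
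- Suppose that $a_k\ge0$, and let $d=y^*-\theta$. For $0\le s\le a_k$ we have $\ell_k(y^*-s)\ge a_k-s$. So the left side of (7) is at least $L+\min\{a_k,d\}+(v/h)(a_k-d)_+\ge L+\rho a_k$.

This proves (6). Since $F_k(R_k)$ is uniform, $\mathbb P(\ell_k(Y)\ge-x)\le\beta+(1-\beta)^2\lambda_kx$ for $x\ge0$. Averaging over $x\in[0,h]$ gives $\mathbb Eg(\ell_k(Y))\le\beta+(1-\beta)^2\lambda_kh/2$. Also
$$\ell_k(\theta)_+\le\frac{\beta}{\lambda_k(1-\beta)^2}\,\mathbf 1\{F_k(\theta-\hat\mu_k(X))>1-\beta\}.$$
Split $\eta=\eta_++\eta_-$ into its upper and lower tails. Taking expectations in (6) and minimizing over $h$ gives
$$\mathbb P(E)\le\beta+\sqrt{2\beta\eta_+\textstyle\sum_k\lambda_k^2/\Lambda^2}.$$
The ratio $\sum_k\lambda_k^2/\Lambda^2$ is at most one, and can be taken to be $1/K$ if the $F_k$ coincide. Add the same bound for the lower tail and use $\sqrt{\eta_+}+\sqrt{\eta_-}\le\sqrt{2\eta}$. ∎

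### Proof of Proposition 5.1

*Part 1.* Let $E_0,E_1,\dots$ be independent standard exponential variables. Put $a=s/(1-s)$, $R_k=aE_k-E_0$ and $t=a-s>0$. Then $\mathbb P(R_k\ge t)=\frac a{1+a}e^{-t/a}=se^{-s}$. The average of the $R_k$ converges almost surely to $a-E_0$, which exceeds $t$ with probability $1-e^{-s}$.

*Part 2.* Let $(T,\xi)$ have density $e^{1-t}/2$ on the triangle $\{t\ge0,\ |x|\le1-t\}$. Then $T$ has distribution function $G(t)=te^{1-t}=et-et^2+O(t^3)$. Put $h=\beta/10$ and $R_{1,2}=-T\mp h\xi$. Then $\Pi_{1,2}=G_h(T\pm h\xi)$, where $G_h$ is the distribution function of $T+h\xi$.

For $h<v\le\beta$, the region $\{t+hx\le v\}$ is obtained from $\{t\le v\}$ by adding one triangle and removing another. Their areas are $h(1-v)^2/\{2(1\pm h)\}$, and their centroids lie at $t=v\pm h(1-v)/\{3(1\pm h)\}$. Hence
$$G_h(v)=G(v)-\tfrac{2e}3h^2+O(\beta^3).$$

For two p-values with average $\bar\Pi$, we have $M(\Pi)=\bar\Pi+(\Pi_1-\Pi_2)^2/\{4(1-\bar\Pi)\}$. So, uniformly for $T\in[\beta/4,\beta/2]$,
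$$M(\Pi)=G(T)+eh^2\{(e-1)\xi^2-\tfrac23\}+O(\beta^3).$$
For fixed $\xi$, $M(\Pi)$ is nondecreasing in $T$ and crosses $\beta$ in this range. The variable $G(T)$ is uniform, and $\xi$ given $T$ is uniform on $[-(1-T),1-T]$. Averaging over $\xi$ gives
$$\mathbb P(M(\Pi)\le\beta)=\beta+\frac{e(3-e)}3h^2+O(\beta^3).$$
Since $e<3$, the claim follows. ∎
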